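# Sharp exponent ranges for the Hu–Huang–Chen complementarity functions on symmetric cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Huang and Chen asked whether their NCP-functions $\phi_{\theta p}$ can be carried over to second-order, semidefinite and symmetric cones. We study the Jordan-algebraic extension for $0<\theta<1$ and $p>1$. It is always a complementarity function, but on nonpolyhedral symmetric cones its merit function loses basic properties as $p$ grows. On each such cone, the best local error bound exponent for Lipschitz strongly monotone problems is $\min\{1/2,1/p\}$, and the level sets are bounded for all strongly monotone problems if and only if $p\le4$. If the cone has an irreducible factor of rank at least three, then Jacobians uniformly close enough to the identity exclude spurious stationary points if and only if $p\le2$. For $p>5/2$, strongly monotone problems with spurious strict local minimizers exist on every nonpolyhedral symmetric cone. For $p>2$, the derivative free algorithm can need at least $c\,\varepsilon^{1-p/2}$ iterations on these cones to halve an error of size $\varepsilon$.

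*MSC:* 90C33, 90C56, 65K10

*Keywords:* Symmetric cone, Complementarity function, Merit function, Error bound, Derivative free algorithm

## 1. Introduction

Complementarity problems over symmetric cones contain the optimality conditions of linear, second-order cone and semidefinite programs. Let $V$ be a Euclidean Jordan algebra with unit $e$, trace inner product and cone of squares $K$. Given a continuously differentiable $F:V\to V$, one seeks $x$ with

$$x\in K,\qquad F(x)\in K,\qquad \langle x,F(x)\rangle=0. \tag{1.1}$$

A standard approach replaces (1.1) by an unconstrained minimization problem.

**Definition 1.1.** A map $\phi:V\times V\to V$ is a *complementarity function* if its zeros are exactly the pairs $x,y\in K$ with $\langle x,y\rangle=0$. Its *merit function* is $\Psi(x):=\frac12\|\phi(x,F(x))\|^2$. A point $x$ is *stationary* if $\liminf_{h\to0}(\Psi(x+h)-\Psi(x))/\|h\|\ge0$. Such a point is *spurious* if it does not solve (1.1).

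Local minimizers are stationary. Where $\Psi$ is differentiable, stationarity means $\nabla\Psi(x)=0$.

For the nonnegative orthant, Hu, Huang and Chen [9] introduced

$$\phi_{\theta p}(x,y):=\big(\theta(|x|^p+|y|^p)+(1-\theta)|x-y|^p\big)^{1/p}-x-y,\qquad \theta\in(0,1],\ p>1. \tag{1.2}$$

For all these parameters they showed that monotone problems have no spurious stationary points and that strongly monotone problems have bounded level sets [9, Propositions 3.3 and 3.4]. They based a derivative free algorithm on this family, and closed by asking whether the family extends to other symmetric cones. Formula (1.2) makes sense in every $V$ through the spectral calculus, and this is the extension considered here.

Two subfamilies have been studied on cones. For $p=2$ one obtains functions of Kanzow and Kleinmichel [11], including the Fischer–Burmeister (FB) function. Their theory extends well [3,4,14,17], and Bi, Pan and Chen [2] proved that the FB function grows like the natural residual on every symmetric cone. For $\theta=1$, Pan, Kum, Lim and Chen [15] proved that the merit function on the second-order cone is smooth when $1<p<4$, and gave a condition for its coerciveness. See also [18] for the complementarity property with integer $p$. We know of no corresponding results for the members that were new in [9], those with $\theta<1$ and $p\ne2$.

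*For which exponents do these members keep their error bounds, bounded level sets and stationary point property? What happens to the algorithm?*

We fix $0<\theta<1$ and show that (1.2) is always a complementarity function. For nonpolyhedral $K$ we then prove the following.

- For Lipschitz strongly monotone $F$, the distance to the solution is locally $O(\Psi^{\min\{1/2,1/p\}})$, and this exponent is optimal (Theorem 3.1).
- The level sets are bounded for every strongly monotone $F$ if and only if $p\le4$ (Theorem 3.2).
- If $p>2$ and $V$ has a simple factor of rank at least three, spurious strict local minimizers occur with $F'$ uniformly as close to the identity as we please. This is impossible for $p\le2$. If $p>5/2$, they occur for some strongly monotone $F$ in rank two as well (Theorem 3.3).
- If $p>2$, the algorithm of [9] has no uniform local linear rate, even when $F'$ is the identity (Theorem 4.1).

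The main construction, Lemma 2.3, relies on the term $|x-y|^p$. When $p>2$, off-diagonal entries of size $\varepsilon^{p/2}$ separate the eigenvectors of $x$ and $x-y$. In a block of size $\varepsilon$, this adds a term proportional to $\theta(1-\theta)$ under the root. The term acts like the smoothing parameter of a noninterior method [10], so pairs that are far from complementary become approximate zeros.

Section 2 treats the function (1.2), Section 3 its merit function, and Section 4 the algorithm. Section 5 records what remains open.

Throughout, $0<\theta<1$, $p>1$ and $\lambda:=\theta^{1/p}$. We write $\phi=\phi_{\theta p}$ and

$$w:=\theta(|x|^p+|y|^p)+(1-\theta)|x-y|^p,\quad \eta:=w^{1/p},\quad \psi:=\tfrac12\|\phi\|^2,\quad r:=x+y-|x-y|.$$

Thus $r$ is twice the natural residual, which is a complementarity function. Square brackets, as in $\phi[s,d]$, denote the same functions in the variables $s=x+y$, $d=x-y$. The space $S^m$ of real symmetric matrices has the Frobenius norm, and $E_{ii}$ are its diagonal matrix units. Linear operators have the operator norm. We write $a\preceq b$ for $b-a\in K$. For scalars, $a\asymp b$ means that $a/b$ stays between positive constants, and $a\sim b$ means $a/b\to1$.

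## 2. Properties of the complementarity function

In this section we first bound $\phi$ from below and then construct the examples. We use the Löwner theory of operator monotone functions [1, Chapter V] and three standard facts about Jordan algebras.

**(J1)** The unital subalgebra generated by two elements is special, by the Shirshov–Cohn theorem [13]. By the classification [7], it is an orthogonal sum of simple algebras, each isomorphic to a unital subalgebra of some $S^N$ with a multiple of the Frobenius inner product. Hence the matrix norm and order inequalities below hold in it, summand by summand.

**(J2)** If $V$ has a simple factor of rank at least $m\in\{2,3\}$, then it contains an isometric copy of the algebra $S^m$ [7]. The case $m=2$ occurs exactly when $K$ is nonpolyhedral.

**(J3)** If $f$ is $C^j$, $j=1,2$, on an open interval containing the eigenvalues of $x$, then its spectral extension is $C^j$ near $x$. For matrices see [8, Section 2.3]. The general case follows from $f(x)=f(L_x)e$, where $L_x$ is multiplication by $x$. The derivative is self-adjoint [16] and preserves every unital subalgebra containing $x$.

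Let $\Lambda_a$ be the derivative of $|\cdot|^p$ at $a$. If $z=\eta(x,y)$ is invertible, then $\psi$ is $C^1$ near $(x,y)$, and $C^2$ if $p>2$. With $g:=\Lambda_z^{-1}\phi$, its partial gradients are

$$u:=\nabla_x\psi=\theta\Lambda_xg+(1-\theta)\Lambda_dg-\phi,\qquad v:=\nabla_y\psi=\theta\Lambda_yg-(1-\theta)\Lambda_dg-\phi. \tag{2.1}$$

They lie in every unital subalgebra containing $x$ and $y$.

**Remark 2.1.** Let $e_0$ be the unit of a copy of $S^m$ in $V$, and let $x,y\in S^m$ have $w(x,y)$ positive definite. At the pair $(x+e-e_0,y)$, the element $w$ is invertible in $V$, and $\phi,u,v$ are unchanged. Indeed, we may compute in $S^m\oplus\mathbb R(e-e_0)$, and $(1,0)$ is a zero of the scalar function.

Put $q:=p$ if $p\le2$, and $q:=p/2$ if $p>2$. Let $\ell(\alpha,\beta):=(\alpha^q-\beta^q)/(\alpha-\beta)$, extended continuously to $[0,\infty)^2$. For positive semidefinite matrices with spectral decompositions $a=\sum\alpha_iP_i$ and $b=\sum\beta_jQ_j$, we use the classical divided difference operator

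$$\Gamma_{a,b}h:=\sum_{i,j}\ell(\alpha_i,\beta_j)P_ihQ_j .$$

It is self-adjoint on the space of square matrices, depends continuously on $(a,b)$, and satisfies $\Gamma_{a,b}(a-b)=a^q-b^q$.

**Lemma 2.1.** *Let $a,b,z,z'$ be positive semidefinite and $\tau>0$. If $\tau a^p\preceq z^p$ and $\tau b^p\preceq z'^p$, then $\|\Gamma_{a,b}h\|\le\tau^{-(q-1)/p}\|\Gamma_{z,z'}h\|$ for all $h$.*

**Proof.** By homogeneity we may take $\tau=1$. Put $f(t):=\ell(t^{1/p},1)$ and $\nu:=(q-1)/p\in(0,1/2]$. The integral formula for fractional powers gives

$$\frac1{f(t)}=\frac{\sin(\pi/q)}{\pi}\int_0^\infty\frac{\xi^{1/q}\,d\xi}{(\xi+1)(\xi+t^{q/p})}.$$

So $f$ extends holomorphically to $\mathbb C\setminus(-\infty,0]$ and preserves the upper and lower half-planes. The identity $f(t)=t^\nu f(1/t)$ continues analytically to

$$\operatorname{Log}f(t)=\nu\operatorname{Log}t+\operatorname{Log}f(1/t).$$

Hence $0<\operatorname{Arg}f(t)<\nu\pi\le\pi/2$ when $\operatorname{Im}t>0$. By Löwner's theorem, $f^2$ is operator monotone. By scaling and continuity, so is $t\mapsto\ell(t^{1/p},\beta)^2$ for every $\beta\ge0$. Since

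$$\|\Gamma_{a,b}h\|^2=\sum_j\langle hQ_j,\ell(a,\beta_j)^2hQ_j\rangle,$$

replacing $a$ by $z$ does not decrease this norm. The same argument on the right replaces $b$ by $z'$. □

**Lemma 2.2.** *Let $x,y,x',y',M\in S^N$ with $M\succeq0$. Put $z=(w(x,y)+M)^{1/p}$, $z'=(w(x',y')+M)^{1/p}$, $h=x-x'$, $k=y-y'$ and $\Gamma=\Gamma_{z,z'}$. Then*

$$\|z-z'\|\le\lambda(\|h\|+\|k\|)+\|h-k\|\qquad(p\le2), \tag{2.2}$$

$$\|\Gamma(z-z')\|\le\lambda(\|\Gamma h\|+\|\Gamma k\|)+\|\Gamma(h-k)\|\qquad(p>2). \tag{2.3}$$

**Proof.** Let $(\tau_i,a_i)$ run through $(\theta,x)$, $(\theta,y)$, $(1-\theta,x-y)$. Define $a_i'$ likewise, and put $\Gamma_i:=\Gamma_{|a_i|,|a_i'|}$. We have $\tau_i|a_i|^p\preceq z^p$ and $\tau_i|a_i'|^p\preceq z'^p$, so Lemma 2.1 applies to $\Gamma_i$. Comparing the blocks between spectral projections of $a_i$ and $a_i'$, and using $\big||\alpha|-|\beta|\big|\le|\alpha-\beta|$, we get

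$$\big\||a_i|-|a_i'|\big\|\le\|a_i-a_i'\|,\qquad \big\||a_i|^q-|a_i'|^q\big\|\le\|\Gamma_i(a_i-a_i')\|.$$

*Case 1: $p\le2$.* By continuity assume $M\succ0$, so that $\Gamma$ is invertible. Then

$$z-z'=\sum_i\tau_i\Gamma^{-1}\Gamma_i(|a_i|-|a_i'|),\qquad \|\Gamma^{-1}\Gamma_i\|=\|\Gamma_i\Gamma^{-1}\|\le\tau_i^{1/p-1}.$$

This gives (2.2).

*Case 2: $p>2$.* The function $(A,B)\mapsto\operatorname{tr}A^{1/2}B^{1/2}$ is jointly concave [12] and homogeneous, hence superadditive. Equivalently,

$$\Big\|\Big(\sum A_i\Big)^{1/2}-\Big(\sum B_i\Big)^{1/2}\Big\|^2\le\sum\|A_i^{1/2}-B_i^{1/2}\|^2.$$

Apply this to the four summands of $z^p$ and $z'^p$. The summand $M$ contributes zero, so

$$\|\Gamma(z-z')\|\le\sum_i\tau_i^{1/2}\big\||a_i|^q-|a_i'|^q\big\|\le\sum_i\tau_i^{1/p}\|\Gamma(a_i-a_i')\|.$$

This gives (2.3). □

If $p>2$ and $z=\eta(x,y)\succ0$ in $S^N$, difference quotients in (2.3) give, with $\Gamma=\Gamma_{z,z}$,

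$$\|\Gamma\,\eta'(x,y)(h,k)\|\le\lambda(\|\Gamma h\|+\|\Gamma k\|)+\|\Gamma(h-k)\|. \tag{2.4}$$

**Proposition 2.1.** *The map $\phi$ is a complementarity function. There is $C=C(\theta,p,V)$ such that the following hold for all $x,y\in V$, with $R:=\|x\|+\|y\|$.*

(i) *If $p\le2$, then $(1-\lambda)\|r\|\le\|\phi\|\le(1+\lambda)\|r\|$.*

(ii) *If $p>2$, then $\|\eta^{p/2}-|d|^{p/2}\|\le CR^{p/2-1}\|\phi\|$ and $\|r\|\le CR^{1-2/p}\|\phi\|^{2/p}$.*

(iii) *If $p\le4$, then $|\langle x,y\rangle|\le CR\|\phi\|$.*

(iv) *For every $p$, one has $y\succeq-\|\phi\|e$.*

**Proof.** Let $x'=(|d|+d)/2$ and $y'=(|d|-d)/2$. Then $\eta(x',y')=|d|$ and $x-x'=y-y'=r/2$. In particular, $r=0$ implies $\phi=0$. The converse will follow from (i) and (ii). Write $z=\eta(x,y)$, so that $r=z-|d|-\phi$. The eigenvalues of $z$ and $|d|$ are at most $R$. By (J1), we may apply Lemma 2.2 to the pairs $(x,y)$ and $(x',y')$.

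(i) Inequality (2.2) gives $\|z-|d|\|\le\lambda\|r\|$, and both bounds follow.

(ii) In each matrix summand, (2.3) gives

$$\|\Gamma(z-|d|)\|\le\lambda\|\Gamma r\|\le\lambda\|\Gamma(z-|d|)\|+\lambda\|\Gamma\phi\|.$$

Since $\|\Gamma\|\le(p/2)R^{p/2-1}$, the first bound follows. Denote its left side by $\delta$. Operator monotonicity yields

$$z\preceq(|d|^{p/2}+\delta e)^{2/p}\preceq|d|+\delta^{2/p}e,$$

and the same holds with $z$ and $|d|$ interchanged. Thus $\|r\|\le\|e\|\delta^{2/p}+\|\phi\|$. As $\|\phi\|=O(R)$, the second bound follows.

(iii) We have $4\langle x,y\rangle=\|s\|^2-\|d\|^2=\langle r,s+|d|\rangle$, so (i) settles $p\le2$. Let $2<p\le4$. Then $\|s\|^2-\|z\|^2=O(R\|\phi\|)$, because $z-s=\phi$. Since $4/p\ge1$, the function $a\mapsto\operatorname{tr}a^{4/p}$ has Lipschitz constant $O(R^{2-p/2})$ on $0\preceq a\preceq R^{p/2}e$. The first bound in (ii) now gives $\|z\|^2-\|d\|^2=O(R\|\phi\|)$.

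(iv) The function $t^{1/p}$ is operator monotone and operator concave. Hence

$$z\succeq\theta|x|+(1-\theta)|d|\succeq x-(1-\theta)y.$$

Therefore $(2-\theta)y\succeq-\phi\succeq-\|\phi\|e$. □

For $N=1$, the factor $\Gamma$ cancels in (2.3), so on the orthant (i) holds for every $p$. The next lemma shows how this fails for matrices.

**Lemma 2.3.** *Let $p>2$. Suppose that $s,d\in S^m$ and $h\in\mathbb R^m$ satisfy $s\succeq0$ and*

$$s^p=w[s,d]+\theta(1-\theta)hh^{\mathrm T}. \tag{2.5}$$

*Then there are $s_\varepsilon\to s$, as $\varepsilon\downarrow0$, such that $\|\phi[S_\varepsilon,D_\varepsilon]\|=O(\varepsilon^{p/2})$ for*

$$S_\varepsilon=\begin{pmatrix}1&2\varepsilon^{p/2}h^{\mathrm T}\\2\varepsilon^{p/2}h&\varepsilon s_\varepsilon\end{pmatrix},\qquad D_\varepsilon=\begin{pmatrix}1&0\\0&\varepsilon d\end{pmatrix}.$$

**Proof.** Put $b=\varepsilon^{p/2}=o(\varepsilon)$. We first record a perturbation formula. If $a=O(1)$, $B=o(1)$ and $\alpha>0$, then

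$$A=\begin{pmatrix}1+O(b^2)&ba^{\mathrm T}\\ba&B\end{pmatrix}\ \Longrightarrow\ |A|^\alpha=\begin{pmatrix}1+O(b^2)&ba^{\mathrm T}+o(b)\\ba+o(b)&|B'|^\alpha+b^2aa^{\mathrm T}+o(b^2)\end{pmatrix}, \tag{2.6}$$

where $B'=B-b^2aa^{\mathrm T}+o(b^2)$. Indeed, the largest eigenvalue of $A$ is $\mu=1+O(b^2)$. Its eigenvector is $(1,b\tilde a)$, where $\tilde a=(\mu I-B)^{-1}a=a+o(1)$. The columns of

$$\begin{pmatrix}-b\tilde a^{\mathrm T}\\I\end{pmatrix}(I+b^2\tilde a\tilde a^{\mathrm T})^{-1/2}$$

form an orthonormal basis of the orthogonal complement. In this basis the restriction of $A$ has the form $B'$. Taking powers on the two invariant subspaces gives (2.6).

Now replace $s_\varepsilon$ in $S_\varepsilon$ by a variable $\xi$ in a bounded set. All estimates below are uniform in $\xi$. Put $X,Y=(S_\varepsilon\pm D_\varepsilon)/2$ and $x,y=(\xi\pm d)/2$.

By (2.6), the lower block of $|X|^p$ is $b^2(|x|^p+hh^{\mathrm T}+o(1))$. Since $Y=\varepsilon(\operatorname{diag}(0,y)+o(1))$, we have $|Y|^p=b^2(\operatorname{diag}(0,|y|^p)+o(1))$. Hence

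$$w(X,Y)=\begin{pmatrix}1+O(b^2)&b(\theta h+o(1))^{\mathrm T}\\b(\theta h+o(1))&b^2(w[\xi,d]+\theta hh^{\mathrm T}+o(1))\end{pmatrix}.$$

A second use of (2.6), with $\alpha=1/p$, gives

$$\eta(X,Y)=\begin{pmatrix}1+O(b^2)&O(b)\\O(b)&\varepsilon G_\varepsilon(\xi)\end{pmatrix},\qquad G_\varepsilon(\xi)\to G(\xi):=\big(w[\xi,d]+\theta(1-\theta)hh^{\mathrm T}\big)^{1/p}.$$

Because $2^{1-p}\theta<1$, the map $G$ sends a large closed spectral-norm ball into its interior. For small $\varepsilon$, so does the continuous map $G_\varepsilon$. Brouwer's theorem gives a fixed point $s_\varepsilon$ of $G_\varepsilon$ in this ball. With this choice, the lower block of $\phi[S_\varepsilon,D_\varepsilon]$ vanishes and the other entries are $O(b)$.

Any limit point $s'$ of $s_\varepsilon$ is a fixed point of $G$, and so is $s$. Apply (2.3) with $M=\theta(1-\theta)hh^{\mathrm T}$. It gives $\|s^{p/2}-s'^{p/2}\|\le\lambda\|s^{p/2}-s'^{p/2}\|$, so $s'=s$. □

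**Example 2.1.** Let $p>2$. Take $m=1$, $s=2$, $d=0$ and $\theta(1-\theta)h^2=2^p-2\theta$. Lemma 2.3 provides

$$x_\varepsilon=\begin{pmatrix}1&h\varepsilon^{p/2}\\h\varepsilon^{p/2}&t_\varepsilon\end{pmatrix},\qquad t_\varepsilon\sim\varepsilon,\qquad \|\phi(x_\varepsilon,x_\varepsilon-E_{11})\|=O(\varepsilon^{p/2}).$$

In contrast, $\|x_\varepsilon-E_{11}\|\sim\varepsilon$.

On the orthant, the partial gradients satisfy $\langle u,v\rangle\ge0$ [9, Proposition 2.5]. In $S^3$ they can be almost opposite.

**Theorem 2.1.** *Let $p>2$ and $0<\kappa<1/2$. There are $x,y\in S^3$ with $w(x,y)\succ0$, $\phi(x,y)\ne0$, $v\ne0$ and $\|u+v\|\le4\kappa\|v\|$.*

**Proof.** We find an approximate zero at which a small change of $d$ can only be offset by a much larger change of $s$. A minimization in the manner of Ekeland [5] then produces the point.

*Step 1: the approximate zero.* Let $J=\begin{pmatrix}0&1\\1&0\end{pmatrix}$, $s=\operatorname{diag}(1,t)$ and $d=kJ$, with $t>0$ and $k\ge0$ small. The matrices $(s\pm d)/2$ are conjugate by $\operatorname{diag}(1,-1)$, so $w[s,d]$ is diagonal, say $\operatorname{diag}(w_1,w_2)$.

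As $t,k\to0$, we have $w_1\to2^{1-p}\theta<1$. At $k=0$, we have $w_2=2^{1-p}\theta t^p<t^p$. The leading unit eigenvector of $(s+d)/2$ has second coordinate $k(1+o(1))$, so $w_2\ge ck^2$ for a constant $c>0$. Thus $w_2=t^p$ for some $k=O(t^{p/2})$. With this $k$, equation (2.5) holds for a vector $h=(h_1,0)$.

For each small $t$, Lemma 2.3 gives $\varepsilon\in(0,1)$ and $S_0\in S^3$ such that, with $D_0=\operatorname{diag}(1,\varepsilon kJ)$,

$$\|S_0-\operatorname{diag}(1,\varepsilon,\varepsilon t)\|\le\varepsilon t^2,\qquad (S_0,D_0)\in\Omega:=\{(S,D):\|\phi[S,D]\|\le\varepsilon t^2\}.$$

Put $D_1=\operatorname{diag}(1,\varepsilon\kappa tJ/4)$. For small $t$ we have $k<\kappa t/4$, and therefore $\|D_0-D_1\|\le\kappa\varepsilon t/2$.

*Step 2: for small $t$, no $S$ with $\|S-S_0\|\le\varepsilon t/2$ has $(S,D_1)\in\Omega$.* Suppose that such an $S$ exists. Put $Y=(S-D_1)/2$ and $Z=\eta[S,D_1]$. With constants depending only on $\theta$ and $p$,

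$$Z=\operatorname{diag}(1,\varepsilon,0)+O(\varepsilon t),\qquad Y=\operatorname{diag}(0,\varepsilon/2,0)+O(\varepsilon t).$$

The least eigenvalue $\zeta$ of $Z$ is $O(\varepsilon t)$. It has a unit eigenvector $f$ with $f_1=O(\varepsilon t)$, $f_2=O(t)$ and $f_3=1+O(t^2)$. The largest eigenvalue of $Y$ is $\nu=\varepsilon(1/2+O(t))$, with unit eigenvector $g=(0,1,0)+O(t)$.

From $\theta|Y|^p\preceq Z^p$ we get $\theta\nu^p\langle f,g\rangle^2\le\zeta^p$, so $\langle f,g\rangle=O(t^{p/2})$. Since $D_1=Z-2Y-\phi[S,D_1]$,

$$\langle g,D_1f\rangle=(\zeta-2\nu)\langle g,f\rangle+O(\varepsilon t^2)=O\big(\varepsilon(t^{p/2}+t^2)\big).$$

On the other hand,

$$\langle g,D_1f\rangle=g_1f_1+\tfrac14\varepsilon\kappa t(g_2f_3+g_3f_2)=\tfrac14\varepsilon\kappa t+O(\varepsilon t^2).$$

As $p>2$, these estimates are incompatible for small $t$. Fix such a $t<1/4$.

*Step 3: minimization.* Let $(S,D)$ minimize

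$$H(S,D):=\|D-D_1\|+\kappa\|S-S_0\|$$

over the closed set $\Omega$. Comparison with $(S_0,D_0)$ gives $\|S-S_0\|\le\varepsilon t/2$, so $D\ne D_1$ by Step 2. Moving $D$ towards $D_1$ lowers $H$, which forces $\|\phi[S,D]\|=\varepsilon t^2>0$. Moreover,

$$\eta[S,D]\succeq\varepsilon(t/2-2t^2)I\succ0.$$

Let $a$ and $c$ be the gradients of $\psi[\cdot,\cdot]$ with respect to $S$ and $D$ at this point. If $\|a\|>\kappa\|c\|$, choose $\tau>\kappa$ with $\tau\|c\|<\|a\|$. A small step in the direction

$$\Big(-\frac a{\|a\|},\ \tau\frac{D_1-D}{\|D_1-D\|}\Big)$$

then lowers both $\psi$ and $H$, a contradiction. Hence $\|a\|\le\kappa\|c\|$.

By (2.4), the derivative $\partial_S\eta$ has norm at most $\lambda<1$ with respect to the norm $\|\Gamma\cdot\|$. So $\partial_S\phi=\partial_S\eta-I$ is invertible. It follows that $a\ne0$, and hence $c\ne0$.

At $x,y=(S\pm D)/2$ we have $u=a+c$ and $v=a-c$. Therefore $\|v\|\ge\|c\|/2>0$ and $\|u+v\|=2\|a\|\le4\kappa\|v\|$. □

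For larger exponents, the sign condition already fails in $S^2$, whose cone is the three-dimensional second-order cone.

**Proposition 2.2.** *Let $p>5/2$, $a=\varepsilon^{1/2}$, $b=\varepsilon^{p/2}$, $x=E_{11}$ and $y=\begin{pmatrix}a&b\\b&0\end{pmatrix}$. For small $\varepsilon>0$, one has $w(x,y)\succ0$ and $\langle u,v\rangle<0$.*

**Proof.** For a matrix $c$, let $c_1>c_2$ be its eigenvalues and $\vartheta_c$ the angle of its leading eigenvector. Then

$$d_1=1-a+O(b^2),\quad d_2=O(b^2),\quad\vartheta_d\sim-b,$$

$$y_1\sim a,\quad y_2=O(b^2/a),\quad\vartheta_y=O(b/a).$$

It follows that

$$w_{11}=1-p(1-\theta)a+O(a^2),\qquad w_{12}\sim-(1-\theta)b,\qquad w_{22}\sim(1-\theta)b^2.$$

Thus $z=w^{1/p}$ satisfies

$$z_1=1-(1-\theta)a+O(a^2),\qquad z_2\sim(\theta(1-\theta))^{1/p}\varepsilon,\qquad\vartheta_z\sim-(1-\theta)b.$$

Let $\mathcal B$ be the class of symmetric matrices whose $11$, $12$ and $22$ entries are $O(a)$, $O(b)$ and $O(\varepsilon)$, respectively. Rotations through angles $O(b/a)$ preserve $\mathcal B$ and change the $11$ entry by $O(b^2/a)=O(a^3)$. In the eigenbasis of $c$, the operator $\Lambda_c$ multiplies entries by the divided differences of $|t|^p$ at $c_1,c_2$.

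We have $\phi\in\mathcal B$, and its $22$ entry in the eigenbasis of $z$ is $z_2+O(b^2)$. Let $P$ be the eigenprojection of $z$ for $z_2$. The element $g$ in (2.1) then splits as

$$g=\beta P+g',\qquad\beta\asymp\varepsilon^{2-p},\qquad g'\in\mathcal B,\qquad g'_{11}=\frac{\phi_{11}}{pz_1^{p-1}}+O(a^3).$$

The contributions of $g'$ and $-\phi$ to $u$ and $v$ lie in $\mathcal B$. Their joint contribution to $u_{11}$ is

$$\phi_{11}\Big(\frac{\theta+(1-\theta)d_1^{p-1}}{z_1^{p-1}}-1\Big)+O(a^3)=O(a^3).$$

It remains to treat $\beta P$. For $c\in\{x,d,y\}$, put $\sigma_c=\sin(\vartheta_c-\vartheta_z)$. In the eigenbasis of $c$, the $11$, $12$ and $22$ entries of $\Lambda_cP$ are

$$O(c_1^{p-1}\sigma_c^2),\qquad c_1^{p-1}\sigma_c(1+o(1)),\qquad O(|c_2|^{p-1}).$$

In the standard basis, all three matrices $\Lambda_cP$ therefore have diagonal entries $O(b^2/a)$. Also $(\Lambda_dP)_{12}\sim-\theta b$ and $(\Lambda_yP)_{12}=o(b)$. Since $\beta b^2/a=O(a^3)$ and $\beta\to\infty$, we obtain

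$$u_{11}=O(a^3),\quad v_{11}=O(a),\quad u_{22},v_{22}=O(\varepsilon),\quad v_{12}\sim\theta(1-\theta)\beta b\asymp\varepsilon^{2-p/2}.$$

Invariance of $\psi$ under simultaneous rotations gives $xu-ux+yv-vy=0$. The $12$ entry of this identity reads

$$u_{12}=-av_{12}+b(v_{11}-v_{22})\sim-av_{12}.$$

Consequently $\langle u,v\rangle=O(\varepsilon^2)-2av_{12}^2(1+o(1))$. Here $av_{12}^2\asymp\varepsilon^{9/2-p}$, which dominates $\varepsilon^2$ because $p>5/2$. □

## 3. Properties of merit function

We now turn to error bounds, level sets and stationary points. Recall that $F$ is strongly monotone with modulus $\mu>0$ if $\langle x-x',F(x)-F(x')\rangle\ge\mu\|x-x'\|^2$ for all $x,x'$. In that case (1.1) has a unique solution $x^*$.

**Theorem 3.1.** *If $F$ is strongly monotone and Lipschitz continuous, there is $C$ such that, for all $x$,*

$$\|x-x^*\|\le\begin{cases}C\,\Psi(x)^{1/2},&p\le2,\\ C(1+\|x\|)^{1-2/p}\,\Psi(x)^{1/p},&p>2.\end{cases}$$

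*If $K$ is nonpolyhedral, the exponent of $\Psi$ cannot be increased, even locally and for $F'=I$.*

**Proof.** Under these assumptions, $\|x-x^*\|\le C\|r(x,F(x))\|$ for all $x$ [6, Theorem 2.3.3]. Now apply Proposition 2.1(i) and (ii).

For sharpness, use (J2) and take $F(x)=x-E_{11}$. Then $x^*=E_{11}$ and $r=2(x-x^*)$. If $p\le2$, Proposition 2.1(i) gives $\Psi(x)\asymp\|x-x^*\|^2$. If $p>2$, Example 2.1 gives $\|x_\varepsilon-x^*\|\sim\varepsilon$ and $\Psi(x_\varepsilon)=O(\varepsilon^p)$. □

Bounded level sets survive beyond $p=2$, up to a second threshold.

**Theorem 3.2.** (i) *If $p\le4$ and $F$ is strongly monotone, then every level set of $\Psi$ is bounded.*

(ii) *If $p>4$ and $K$ is nonpolyhedral, there are a $C^\infty$ strongly convex function $f$ and points $x^k$ such that, for $F=\nabla f$, one has $\|x^k\|\to\infty$ and $\Psi(x^k)\to0$.*

**Proof.** (i) Suppose that $y=F(x)$ and $\|\phi(x,y)\|\le\delta$. By Proposition 2.1(iv), $y+\delta e\in K$. On $K$ the trace dominates the norm, so

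$$\operatorname{tr}y\ge\|y\|-\delta(\|e\|+\operatorname{tr}e).$$

Put $t=C\delta$, with $C$ from Proposition 2.1(iii). Then $\langle x,y\rangle\le t(\|x\|+\|y\|)$, and

$$\begin{aligned}\mu\|x-te\|^2&\le\langle x,y\rangle-t\operatorname{tr}y-\langle x-te,F(te)\rangle\\&\le t\|x\|+t\delta(\|e\|+\operatorname{tr}e)+\|x-te\|\,\|F(te)\|.\end{aligned}$$

The right side grows at most linearly in $\|x\|$, so these $x$ form a bounded set.

(ii) Choose $\alpha$ with $2/(p-2)<\alpha<1$, and a small $\varepsilon_0>0$. With the notation of Example 2.1, put for $k\ge1$

$$n_k=2^k,\qquad\varepsilon_k=\varepsilon_02^{-\alpha k},\qquad T_k=n_k/t_{\varepsilon_k},\qquad x^k=T_k(x_{\varepsilon_k}-E_{11}).$$

Let $n_0=T_0=0$, $c_j=(n_j-n_{j-1})/2$ and $\omega_j=(T_j-T_{j-1})/c_j$. Take a smooth nondecreasing function $\chi$ that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Writing $x_{ii}=\langle x,E_{ii}\rangle$ for $x\in V$, define

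$$F(x)=x-\tfrac12x_{22}E_{22}+\sum_{j\ge1}c_j\,\chi(x_{22}+\omega_jx_{11}-n_{j-1})\,(E_{22}+\omega_jE_{11}).$$

Since $|\omega_j|=O(2^{\alpha j})=o(n_{j-1})$, only finitely many terms are nonzero on any bounded set. Each term of the sum is the gradient of a smooth convex function. Hence $F$ is a $C^\infty$ gradient map, strongly monotone with modulus $1/2$.

At $x^k$ we have $x^k_{11}=0$ and $x^k_{22}=n_k$. The factor $\chi$ is then $1$ for $j\le k$ and $0$ for $j>k$. The sum telescopes, and

$$F(x^k)=x^k+T_kE_{11}=T_kx_{\varepsilon_k}.$$

By the symmetry and homogeneity of $\phi$,

$$\|\phi(x^k,F(x^k))\|=O(T_k\varepsilon_k^{p/2})=O\big(2^{k(1-\alpha(p/2-1))}\big)\to0.$$

Meanwhile $\|x^k\|\ge2^k$. □

The next lemma converts the gradient examples of Section 2 into complementarity problems.

**Lemma 3.1.** *Let $p>2$. Suppose that at $(\bar x,\bar y)$ the element $w$ is invertible, $\phi\ne0$ and $v\ne0$. Let $M$ be a self-adjoint operator on $V$ with $Mv=-u$.*

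(i) *For $F_0(x)=\bar y+M(x-\bar x)$, the point $\bar x$ is a spurious stationary point.*

(ii) *For every $\kappa\in(0,1)$ there is a $C^\infty$ gradient map $F$, with $\|F'-M\|\le\kappa$ everywhere, for which $\bar x$ is a spurious strict local minimizer.*

**Proof.** (i) We have $\nabla\Psi(\bar x)=u+Mv=0$ and $\Psi(\bar x)>0$.

(ii) Let $\omega$ be a smooth compactly supported function equal to $1$ near $0$. Put

$$g(h)=L\,\omega(h/\tau)\langle v,h\rangle\|h\|^2,\qquad F(x)=F_0(x)+\nabla g(x-\bar x).$$

Since $\sup\|\nabla^2g\|=O(L\tau)$, for each $L>0$ we can choose $\tau>0$ with $\|F'-M\|\le\kappa$. Then $F(\bar x)=\bar y$, and $\|M\|+1$ is a Lipschitz constant for $F$. As $\psi$ is $C^2$ near $(\bar x,\bar y)$, there is $C$ independent of $L$ such that, for small $h$,

$$\Psi(\bar x+h)-\Psi(\bar x)\ge\langle u+Mv,h\rangle+\langle v,\nabla g(h)\rangle-C\|h\|^2\ge(L\|v\|^2-C)\|h\|^2.$$

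It suffices to take $L>C/\|v\|^2$. □

**Theorem 3.3.** (i) *Let $p\le2$. If $\|F'(x)-I\|\le(1-\lambda)/3$ for all $x$, then $\Psi$ has no spurious stationary point.*

(ii) *Let $p>2$ and $0<\kappa<1$, and let $V$ have a simple factor of rank at least three. Among the gradient maps with $\|F'-I\|\le\kappa$ everywhere, there is an affine one for which $\Psi$ has a spurious stationary point. There is also a $C^\infty$ one for which $\Psi$ has a spurious strict local minimizer.*

(iii) *Let $p>5/2$ and let $K$ be nonpolyhedral. Then both kinds of example exist among the Lipschitz strongly monotone gradient maps.*

**Proof.** (i) For $\delta>0$, let $\phi_\delta=(w+\delta e)^{1/p}-x-y$. This map is $C^1$. As in (2.1), the partial gradients $u,v$ of $\frac12\|\phi_\delta\|^2$ lie in the unital subalgebra generated by $x,y$, so they may be computed there.

In that subalgebra, (J1) and (2.2) bound the derivative of the root by $2\lambda\|h\|$ in the direction $(h,h)$, and by $2\|h\|$ in the direction $(0,h)$. Hence

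$$\|u+v\|\ge2(1-\lambda)\|\phi_\delta\|,\qquad\|v\|\le3\|\phi_\delta\|.$$

It follows that $\|u+F'(x)^{\mathrm T}v\|\ge(1-\lambda)\|\phi_\delta\|$. Thus $N_\delta(x):=\|\phi_\delta(x,F(x))\|$ satisfies $\|\nabla N_\delta\|\ge1-\lambda$ wherever it is positive.

Let $\Psi(\bar x)>0$, and take any sufficiently small closed ball of radius $\tau$ about $\bar x$. For small $\delta$, the function $N_\delta$ is positive on this ball. By the gradient bound, $N_\delta(x)+\frac12(1-\lambda)\|x-\bar x\|$ cannot attain its minimum in the interior. Letting $\delta\to0$, we find

$$\min_{\|x-\bar x\|=\tau}N_0(x)\le N_0(\bar x)-\tfrac12(1-\lambda)\tau.$$

Since $\Psi=N_0^2/2$, the point $\bar x$ is not stationary.

(ii) Theorem 2.1, (J2) and Remark 2.1 give a pair in $V$ with $w$ invertible, $\phi\ne0$, $v\ne0$ and $\|u+v\|\le\frac\kappa2\|v\|$. A suitable multiple $B$ of a reflection is self-adjoint and satisfies $Bv=-(u+v)$ and $\|B\|\le\kappa/2$. Apply Lemma 3.1 with $M=I+B$ and tolerance $\kappa/2$.

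(iii) Proposition 2.2, (J2) and Remark 2.1 give a pair with $w$ invertible and $\langle u,v\rangle<0$. In particular, $\phi\ne0$ and $v\ne0$. The operator

$$Mh=h-\frac{\langle v,h\rangle}{\|v\|^2}v-\frac{\langle u,h\rangle}{\langle u,v\rangle}u$$

is self-adjoint and positive definite, and $Mv=-u$. Apply Lemma 3.1 with a tolerance below the least eigenvalue of $M$. □

**Remark 3.1.** For $V=S^3$, the affine example in (ii) is the optimality system of a strongly convex quadratic program over the semidefinite cone. The condition number of its Hessian can be arbitrarily close to $1$.

## 4. The derivative free algorithm

On a symmetric cone, the method of [9] takes the following form, at points where the gradients exist.

**Algorithm 4.1.** Choose $x_0\in V$ and $\sigma,\rho,\gamma\in(0,1)$. While $\Psi(x_k)>0$, compute the gradients $u_k,v_k$ in (2.1) at $(x_k,F(x_k))$ and set

$$x_{k+1}=x_k-\rho^m(v_k+\gamma^mu_k).$$

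Here $m\ge0$ is the least integer for which $\Psi(x_{k+1})\le(1-\sigma\rho^{2m})\Psi(x_k)$.

No direction is a descent direction at the spurious points of Theorem 3.3, so [9, Proposition 4.1] fails there. The method is also slow on the simplest problems. Our bound applies to every sequence satisfying

$$x_{k+1}=x_k-\alpha_ku_k-\beta_kv_k,\qquad\alpha_k,\beta_k\in[0,1],\qquad\Psi(x_k)\le\Psi(x_0). \tag{4.1}$$

This covers all parameter choices in Algorithm 4.1, as well as the nonmonotone line search of [9, Section 5].

**Theorem 4.1.** *Let $p>2$ and let $K$ be nonpolyhedral. There are $x^*\in K$ and $c>0$ with the following property for $F(x)=x-x^*$. For each small $\varepsilon>0$ there is a starting point $x_0$, with $\|x_0-x^*\|\sim\varepsilon$, such that every sequence (4.1) satisfies*

$$\|x_k-x^*\|>\tfrac12\|x_0-x^*\|\qquad\text{for all }k\le c\,\varepsilon^{1-p/2}.$$

*The gradients exist at all these iterates.*

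**Proof.** By (J2) and Remark 2.1, it is enough to work in $S^2$ and then add $e-e_0$ to $x^*$ and to every iterate. Take $x^*=E_{11}$, and take $x_0=x_\varepsilon$ from Example 2.1.

Consider any $x$ with $\Psi(x)\le\Psi(x_0)$ and $x_{22}\ge2\varepsilon/3$. Then $\|\phi\|=O(\varepsilon^{p/2})$. By Theorem 3.1, these points $x$ are uniformly bounded. Proposition 2.1(ii) therefore gives, for $z=\eta(x,F(x))$,

$$z^{p/2}=E_{11}+O(\varepsilon^{p/2}).$$

So $z$ has eigenvalues $z_1\sim1$ and $z_2=O(\varepsilon)$, and its eigenbasis makes an angle $O(\varepsilon^{p/2})$ with the standard basis. Since $z=2x-E_{11}+\phi$, we also have

$$z_2=2x_{22}+O(\varepsilon^{p/2})\ge\varepsilon.$$

In particular $z\succ0$, and the gradients exist.

In the eigenbasis of $z$, the operator $\Gamma=\Gamma_{z,z}$ multiplies the $11$, $12$ and $22$ entries by numbers of exact orders $1$, $1$ and $\varepsilon^{p/2-1}$. Hence

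$$\|\Gamma E_{22}\|=O(\varepsilon^{p/2-1}),\qquad\|\Gamma^{-1}\|=O(\varepsilon^{1-p/2}).$$

By (2.4), the derivatives of $\phi$ in the directions $(E_{22},0)$ and $(0,E_{22})$ are bounded. Thus there is $C$, independent of $x$ and $\varepsilon$, with

$$|u_{22}|+|v_{22}|\le C\varepsilon^{p/2}.$$

For small $\varepsilon$ we have $(x_0)_{22}\ge5\varepsilon/6$ and $\|x_0-x^*\|<4\varepsilon/3$. By induction, $(x_k)_{22}\ge2\varepsilon/3$ for all $k\le\varepsilon^{1-p/2}/(6C)$. Since $\|x_k-x^*\|\ge(x_k)_{22}$, the assertion follows. □

## 5. Conclusions

For $0<\theta<1$, the Jordan-algebraic form of the functions in [9] is a complementarity function on every symmetric cone, but the associated theory extends only for restricted exponents. On nonpolyhedral cones, the square-root error bound ends exactly at $p=2$, and boundedness of level sets for strongly monotone problems ends exactly at $p=4$. When a factor of rank at least three is present, the stationary point property for problems near the identity ends exactly at $p=2$.

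Three cases are not settled here. We have not decided whether all monotone problems are free of spurious stationary points when $1<p<2$, or on second-order cones when $2<p\le5/2$. Our constructions use $\theta(1-\theta)>0$ and say nothing about $\theta=1$. We also do not claim that the exponent in Theorem 4.1 is optimal.
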